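\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\GW}{\mathcal{G}_{\mathbf W}}
\newcommand{\GV}{\mathcal{G}_{\mathbf V}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\title{The Speedup of Distributed Two-Time-Scale\\ Stochastic Approximation in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed two-time-scale stochastic approximation uses one network for the slow variable and another for an auxiliary fast variable. We study how many samples the two networks can save. In our model, $N$ agents observe the same linear system with unit Gaussian noise in every entry. The fast equation is a contraction in dimension $d$, and a scalar slow variable must be estimated to a fixed accuracy $\eps$. Outside a discrete set of thresholds, $\eps$ determines an integer $m\ge2$ such that one agent needs $\Theta(d^{1-1/m})$ samples. We prove a lower bound for all interactive algorithms, all fast graphs and all communication budgets. It is attained, up to logarithmic factors in the budgets, when the slow network carries at most $d$ bits, shared equally among the agents, and also when the speedup that it allows is at least $Nd^{-1/m}$. In the first case the optimal speedup is $(\sum_iN_i^{m-1})^{1/m}$, where $N_i$ is the number of agents that agent $i$ can reach on the fast graph. Without the fast network it is therefore only $N^{1/m}$. The second case yields a necessary and sufficient condition for linear speedup.
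\end{abstract}

\section{Introduction}
Two-time-scale stochastic approximation ({\sf SA}) solves a pair of coupled equations from noisy observations, with a fast iterate for one equation and a slow iterate for the other \cite{Borkar}. Doan and Romberg \cite{DR} introduced a distributed version in which the two iterates travel over different graphs, and bounded its error through the smaller of the two spectral gaps. In applications such as policy evaluation \cite{Sutton}, only the slow variable is wanted. One of the two networks thus carries a purely auxiliary quantity, which may have a very high dimension. This paper asks what that network is worth, and which feature of its topology matters, when the agents may use any algorithm.

The rates of centralized linear two-time-scale {\sf SA} are well understood \cite{KT,Kaledin}; see \cite{BDR} for a recent projected variant. For identical agents, the theory in fixed dimension suggests that very little communication is needed. For example, independent runs of temporal difference ({\sf TD}) learning followed by one average achieve a linear speedup after a transient \cite{LO}. If this persisted in high dimensions, averaging the slow variable would suffice. We show that it does not.

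The closest lower bounds come from distributed statistics. Braverman et al.\ \cite{BGMNW} treat interactive estimation of a whole Gaussian mean. Szab\'o, Vuursteen and van Zanten \cite{SVZ} determine the rate for detecting a Gaussian signal when each machine sends a single message. Their two regimes are the analogue of our result for $m=2$ and no fast network. For one machine, estimation of functionals with fewer samples than dimensions is studied in \cite{KV,KZ}. For noiseless data split between parties, see \cite{VWW} on linear systems and \cite{KR,Wang} on the vector-in-subspace problem. We know of no earlier lower bound on the samples needed for the slow variable that covers interactive algorithms on two networks.

\textbf{Main Contribution}.
We consider linear systems with a contractive fast equation, a scalar slow variable, Gaussian observations and a fixed accuracy. We define an explicit quantity $\Sp$ from the ball sizes of the fast graph and the capacity of the slow network, and prove that no algorithm has a speedup of larger order than $\Sp$. Minibatch versions of the fast iteration attain $\Sp$, up to logarithmic factors in the communication budgets, in two regimes. The first is that of a slow network with at most $d$ bits in total. The second contains the transition to linear speedup. In both, the relevant feature of the fast graph is its volume growth. The main tool is an inequality for multilinear forms under interactive protocols with many parties. It builds on a two-party martingale argument of Girish, Sinha, Tal and Wu \cite{GSTW}.

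\section{Distributed linear two-time-scale stochastic approximation}
A group of $N$ agents wants the component $y^*$ of the solution $(x^*,y^*)\in\R^d\times\R$ of
\begin{equation}\label{eq:system}
\A_{11}x+\A_{12}y=b_1,\qquad \A_{21}x+\A_{22}y=b_2 .
\end{equation}
Each agent has $k$ noisy observations $(\hat\A,\hat b)$ of the coefficients. In the method of \cite{DR}, agent $i$ uses a fresh observation at each step to compute
\begin{align*}
x^i_{t+1}&=\textstyle\sum_jw_{ij}x^j_t-\alpha_t(\hat\A_{11}x^i_t+\hat\A_{12}y^i_t-\hat b_1),\\
y^i_{t+1}&=\textstyle\sum_jv_{ij}y^j_t-\beta_t(\hat\A_{21}x^i_t+\hat\A_{22}y^i_t-\hat b_2).
\end{align*}
The weights are supported on a fast graph $\GW$, whose messages are long, and a slow graph $\GV$, whose messages are short. We keep this distinction and allow arbitrary updates. A \emph{$(T,q)$-algorithm} interleaves local computation with the following two operations.
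\begin{itemize}
\item In a \emph{fast round}, every agent sends messages of unlimited length to its neighbors in the undirected graph $\GW$. There are at most $T$ fast rounds. The graph may be disconnected.
\item In a \emph{slow step}, one agent broadcasts a bit to all agents. Each agent broadcasts at most $q$ bits in total.
\end{itemize}
The agents have shared randomness, and all their rules are measurable. The next operation, including the identity of the speaker, is determined by the shared randomness and the bits broadcast so far. At the end, agent $1$ outputs an estimate $\hat y$. Broadcast can simulate any slow graph, so our lower bound holds for every $\GV$.

\subsection{Motivating applications}
In on-policy {\sf TD} learning with $d$ whitened features and discount factor $\gamma$, the weights $x$ solve an equation with $\A_{11}=I-\gamma\E[\phi(X_t)\phi(X_{t+1})^T]$. Hence $\|I-\A_{11}\|\le\gamma$. One often wants a single number, such as the predicted return from an initial distribution, which is a scalar slow variable. The entries of a sample of $\A_{11}$ typically have variance of order one. Tuning one hyperparameter of a large quadratic model leads to a similar system. Our Gaussian model idealizes this scale of noise; we do not analyze the actual noise of {\sf TD} learning.

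\subsection{Assumptions and notation}
We write $|\cdot|$ for the Euclidean norm of a vector or array, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Fix $\rho\in(0,1)$ and $L\ge1/(1-\rho^2)$. These constants and the graphs are known to the agents.

\begin{assump}\label{as:stable}
$\|I-\A_{11}\|\le\rho$ and $\Delta=\A_{22}-\A_{21}\A_{11}^{-1}\A_{12}\ge1$.
\end{assump}
\begin{assump}\label{as:bounded}
$|y^*|\le L$, $|\A_{22}|\le L$, $|\A_{21}|\le1$, and $|b_1-\A_{12}y|\le1$ for all $|y|\le L$.
\end{assump}
\begin{assump}\label{as:noise}
Every observation is $(\A,b)$ plus standard Gaussian noise, independent across entries, observations and agents.
\end{assump}
If $\A_{11}+\A_{11}^T\succ0$ and $\Delta>0$, then Assumption \ref{as:stable} holds for some $\rho$ after the two equations are rescaled. Assumption \ref{as:bounded} fixes the scale on which accuracy is measured. Define the thresholds
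\[
\eps_m=\frac{\rho^{m-2}}{1-\rho^2},\qquad m=2,3,\dots
\]
We fix an accuracy $\eps$ and an integer $m\ge2$ with
\begin{equation}\label{eq:m}
\eps_{m+1}<\eps<\eps_m .
\end{equation}
Thus $m$ grows like $\ln(1/\eps)/\ln(1/\rho)$. Let $k^*(T,q)$ be the least $k$ for which some $(T,q)$-algorithm has $\E(\hat y-y^*)^2\le\eps^2$ on every system satisfying the assumptions. The constants $c,C$, and those hidden in $\lesssim$ and $\Theta$, depend only on $(\rho,L,\eps)$. They never depend on $d$, $N$, the budgets or the graph.

\section{Finite-time bounds on two networks}
Let $B(i,R)$ be the ball of radius $R$ around agent $i$ in $\GW$. Put
\[
N_i=|B(i,R)|,\qquad \tau_i=\min\{1,\,qN_i/d\}.
\]
At one bit per coordinate, $\tau_i$ is the fraction of a fast vector that the agents in this ball can broadcast. Define
\begin{equation}\label{eq:S}
\Sp(R,q)=\Bigg[\sum_{i=1}^NN_i^{m-1}+N\sum_{i=1}^N\tau_iN_i^{m-2}+N\Big(\sum_{i=1}^N\tau_i\Big)^{m-1}\Bigg]^{1/m}.
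\end{equation}
The three terms correspond to broadcasting parts of the fast iterate never, once, or at every step.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:stable}--\ref{as:noise} and \eqref{eq:m} hold, and that $d\ge4m$. The following hold for every $N$, every graph $\GW$, and all integers $T,R\ge0$ and $q\ge1$.
\begin{enumerate}
\item[(a)] We have
\[
k^*(T,q)\ \ge\ \frac{c\,d^{1-1/m}}{\Sp(CT\ln(2N),\,q)} .
\]
\item[(b)] If $Nq\le d$, or if $\Sp(R,q)\ge Nd^{-1/m}$, then
\[
k^*\big(4mR,\,Cq\ln(Nd)\big)\ \le\ C\Big(1+\frac{d^{1-1/m}}{\Sp(R,q)}\Big).
\]
When $Nq\le d$, broadcast can be replaced by any connected slow graph $\GV$.
\end{enumerate}
\end{thm}

For $N=1$ the theorem gives $k^*=\Theta(d^{1-1/m})$. Hence $\Sp$ measures the speedup, until each agent is down to a constant number of samples. We record three consequences.

\emph{A slow network of small capacity.} If $Nq\le d$, then $N\tau_i\le N_i$, and Jensen's inequality gives
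\begin{equation}\label{eq:small}
\sum_iN_i^{m-1}\le\Sp^m\le3\sum_iN_i^{m-1}.
\end{equation}
In particular, for $C\ln(Nd)\le q\le d/N$,
\[
k^*(0,q)=\Theta\big(d^{1-1/m}N^{-1/m}\big).
\]
Without the fast network, identical agents gain only a factor $N^{1/m}$, however they interact. The exponent tends to zero with $\eps$.

\emph{Balls of equal size.} If $N_i=N_1$ for all $i$, as on a ring or a torus, then
\[
\Sp=\Theta\Big(N^{1/m}\min\{N,\;N_1(1+Nq/d)\}^{1-1/m}\Big).
\]

\emph{Linear speedup.} Let $\eta=\frac1N\sum_i\min\{1,N_i/\min(N,d/q)\}$. Each term in \eqref{eq:S} is at most $\eta N^m$, and either the first or the third is at least $\eta^{m-1}N^m$. Thus
\[
\eta^{m-1}\le(\Sp/N)^m\le3\eta ,
\]
and part (b) applies once $d\ge\eta^{1-m}$. For large $d$, and up to the logarithms in the budgets, linear speedup is therefore possible exactly when a constant fraction of the agents each reach $\Omega(\min\{N,d/q\})$ agents on the fast graph. A union of disjoint cliques of size $\lceil d/q\rceil$ has this property, although its spectral gap is zero.

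\section{Convergence analysis}
The lower bound has three steps. Lemma \ref{lem:protocol} limits what a broadcast protocol reveals about a multilinear form. Lemma \ref{lem:graph} adds the fast graph. Lemma \ref{lem:derivative} shows that every accurate algorithm must correlate with one particular form. Lemmas \ref{lem:fast} and \ref{lem:clusters} then supply the upper bound.

We begin with notation for multilinear forms. Fix \emph{slots} $1,\dots,\ell$ and finitely many summation indices, each attached to two distinct slots. An array of \emph{type} $J\subseteq\{1,\dots,\ell\}$ is indexed by the indices that have exactly one end in $J$. For arrays of disjoint types $J$ and $J'$, let $x\circ x'$ be their product summed over their common indices. It has type $J\cup J'$. This operation is associative and commutative, and $|x\circ x'|\le|x||x'|$ by the Cauchy--Schwarz inequality.

Consider parties with independent inputs. Each slot $a$ has its own finite set of \emph{labels}. A label $\iota_a$ has an owner $o(\iota_a)$, which is a party, and a centered random array $X_{\iota_a}$ of type $\{a\}$, determined by the owner's input. Let $X^U$ be the concatenation of all arrays owned by party $U$.

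\begin{lemma}\label{lem:protocol}
Let $\Pi$ be the transcript of a deterministic broadcast protocol in which party $U$ writes at most $q_U\ge4$ bits. Suppose that for every $U$ and every unit vector $\theta$,
\begin{equation}\label{eq:moments}
\|\langle X^U,\theta\rangle\|_{2q_U}\le1,\qquad \|\langle X^U,\theta\rangle\|_2^2\le1/q_U .
\end{equation}
Let $Z=\sum_\iota w_\iota X_{\iota_1}\circ\dots\circ X_{\iota_\ell}$, where the $w_\iota$ are real numbers and the sum is over tuples $\iota=(\iota_1,\dots,\iota_\ell)$ with distinct owners. Then
\[
\E\big(\E[Z\mid\Pi]\big)^2\le C_\ell\sum_\iota w_\iota^2\sum_{a=1}^\ell\frac1{q_{o(\iota_a)}} ,
\]
where $C_\ell$ depends only on $\ell$.
\end{lemma}

\begin{proof}
Following the idea of \cite{GSTW}, we let the parties reveal extra information so that their conditional covariances stay small. We choose this information by minimizing a potential.

The behavior of each party depends only on a finite partition of its input space. Replace $X^U$ by its conditional expectation on this partition. This preserves \eqref{eq:moments}, and it preserves $\E[Z\mid\Pi]$ because the owners in each term are distinct. We may thus assume that the input spaces are finite and that every point has positive probability.

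\emph{Step 1: the potential.} Fix a party and drop the letter $U$. For a nonempty set $Q$ of its inputs, put
\[
x_Q=\E[X\mid Q],\qquad \omega(Q)=\Pr(Q)^{-1/q},\qquad \Phi(Q)=2\omega(Q)-|x_Q|^2 .
\]
H\"older's inequality and \eqref{eq:moments} give $|x_Q|^2\le\omega(Q)$, so $\omega\le\Phi\le2\omega$. If $Q$ is partitioned into sets $Q_j$ with conditional probabilities $p_j$, then
\begin{equation}\label{eq:split}
\sum_jp_j\Phi(Q_j)-\Phi(Q)=2\omega(Q)\Big(\sum_jp_j^{1-1/q}-1\Big)-\sum_jp_j|x_{Q_j}-x_Q|^2 .
\end{equation}
Call $Q$ \emph{clean} if \eqref{eq:split} is nonnegative for every partition. We claim that a clean set satisfies
\begin{equation}\label{eq:clean}
\Cov(X\mid Q)\preceq\frac{64\,\omega(Q)}q\,I .
\end{equation}
Take a unit vector $\theta$ with $s^2=\Var(\langle X,\theta\rangle\mid Q)>0$. Partition $Q$ according to the integer $j$ nearest to $\langle X-x_Q,\theta\rangle/s$. The variance within each cell is at most $s^2/4$, so the last sum in \eqref{eq:split} is at least $3s^2/4$. Chebyshev's inequality gives $p_j\le(|j|-\frac12)^{-2}$ for $j\ne0$. Hence $\sum_jp_j^{3/4}\le3+2\int_1^\infty t^{-3/2}dt=7$. By Jensen's inequality,
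\[
\sum_jp_j^{1-1/q}\le\Big(\sum_jp_j^{3/4}\Big)^{4/q}\le7^{4/q}\le1+\frac{24}q .
\]
Therefore $3s^2/4\le48\omega(Q)/q$, which proves \eqref{eq:clean}. The whole input space also satisfies \eqref{eq:clean}, by \eqref{eq:moments}.

\emph{Step 2: the refined protocol.} After writing a bit, the speaker considers the set of its inputs consistent with everything that it has announced. It takes a partition of this set that minimizes the mean of $\Phi$, with a fixed rule for ties, and announces its cell. All cells are clean, by minimality. The original protocol ignores these announcements. Call a bit together with its announcement a \emph{move}, and let $\F_t$ be generated by the first $t$ moves. The subscript $\infty$ denotes the end of the protocol, and $\delta$ denotes a one-step increment.

Given $\F_t$, the inputs are independent, and the input of $U$ is conditioned on a set $Q^U_t$ that satisfies \eqref{eq:clean}. Write $x_t^U$, $\omega_t^U$ and $\Phi_t^U$ for the quantities of this set. They change only when $U$ moves. The process $x^U_t$ is a martingale starting from zero, and $\omega^U_t$ is nondecreasing. By \eqref{eq:split}, a bit increases the conditional mean of $\Phi^U$ by at most $2\omega^U(2^{1/q_U}-1)\le2\Phi^U/q_U$. The announcement does not increase it. If $U$ has $r_t^U$ unused bits, it follows that
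\begin{equation}\label{eq:Lambda}
\Lambda^U_t=(1+2/q_U)^{r_t^U}\Phi^U_t\quad\text{is a supermartingale, and}\quad\omega_t^U\le\Lambda_t^U\le15\,\omega_t^U .
\end{equation}
Only one party moves at a time, and its identity is known beforehand. Hence products of the $\Lambda^U$ over distinct parties are supermartingales. For the same reason, multilinear expressions in the $x^U$ of distinct parties are martingales.

\emph{Step 3: partial contractions.} Let $x_{\iota_a,t}=\E[X_{\iota_a}\mid\F_t]$. For a set $J$ of slots and labels $\iota_J=(\iota_a)_{a\in J}$ with distinct owners, define
\[
Y^{\iota_J}_t=\sum_{\iota\text{ extending }\iota_J}w_\iota\mathop{\bigcirc}_{a\notin J}x_{\iota_a,t},\qquad
\omega_t^{\iota_J}=\prod_{a\in J}\omega_t^{o(\iota_a)},\qquad
e(\iota_J)=\E\big[\omega_\infty^{\iota_J}|Y_\infty^{\iota_J}|^2\big].
\]
For a full tuple, \eqref{eq:Lambda} gives $e(\iota)\le15^\ell w_\iota^2$. Otherwise $Y^{\iota_J}$ is a martingale starting from zero, and it is constant during the moves of the owners of $\iota_J$. Summing the expected increments of $|Y_t^{\iota_J}|^2\prod_{a\in J}\Lambda_t^{o(\iota_a)}$ gives
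\[
e(\iota_J)\le15^\ell\sum_t\E\big[\omega_{t-1}^{\iota_J}|\delta Y_t^{\iota_J}|^2\big].
\]
When another party $U$ moves,
\[
|\delta Y_t^{\iota_J}|^2=\Big|\sum_{a\notin J}\ \sum_{o(\iota_a)=U}\delta x_{\iota_a,t}\circ Y_{t-1}^{\iota_J,\iota_a}\Big|^2
\le|\delta x_t^U|^2\sum_{a\notin J}\ \sum_{o(\iota_a)=U}|Y_{t-1}^{\iota_J,\iota_a}|^2 .
\]
For each such $\iota_a$, the processes $\omega^{\iota_J}$, $|x^U|^2$ and $|Y^{\iota_J,\iota_a}|^2$ are nonnegative submartingales that change at the moves of disjoint sets of parties. Their product is a submartingale. Keeping only its drift at the moves of $U$, and using $|x^U|^2\le\omega^U$, we get
\[
\sum_t\E\big[\omega_{t-1}^{\iota_J}|\delta x_t^U|^2|Y_{t-1}^{\iota_J,\iota_a}|^2\big]
\le\E\big[\omega_\infty^{\iota_J}|x_\infty^U|^2|Y_\infty^{\iota_J,\iota_a}|^2\big]\le e(\iota_J,\iota_a).
\]
Thus $e(\iota_J)\le15^\ell\sum_{a\notin J}\sum_{\iota_a}e(\iota_J,\iota_a)$. Iterating gives, for every single label $\iota_a$,
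\begin{equation}\label{eq:e}
e(\iota_a)\le C_\ell\sum_{\iota\text{ extending }\iota_a}w_\iota^2 .
\end{equation}

\emph{Step 4: the factor $1/q_U$.} Let $Y^U$ be the concatenation of the $Y^{\iota_a}$ over the labels owned by $U$. Then
\[
\E[Z\mid\F_\infty]=\sum_UZ^U,\qquad Z^U=\sum_t\langle\delta x^U_t,Y^U_{t-1}\rangle .
\]
The $Z^U$ are orthogonal. Since $x^U$ and $Y^U$ never change together, summation by parts gives
\[
Z^U=\E\Big[\langle X^U,Y_0^U\rangle+\sum_t\langle X^U-x^U_{t-1},\delta Y^U_t\rangle\ \Big|\ \F_\infty\Big].
\]
Given $\F_{t-1}$, the increment $\delta Y_t^U$ is centered and independent of the input of $U$. The terms inside the conditional expectation are therefore orthogonal. By Jensen's inequality, \eqref{eq:clean} and the monotonicity of $\omega^U$,
\[
\E(Z^U)^2\le\frac{64}{q_U}\Big(|Y_0^U|^2+\sum_t\E\big[\omega^U_{t-1}|\delta Y_t^U|^2\big]\Big)
\le\frac{64}{q_U}\E\big[\omega^U_\infty|Y^U_\infty|^2\big]=\frac{64}{q_U}\sum_a\sum_{o(\iota_a)=U}e(\iota_a).
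\]
Sum over $U$ and apply \eqref{eq:e}. The lemma follows because $\Pi$ is $\F_\infty$-measurable.
\end{proof}

After fast rounds, the agents no longer hold independent information. We restore independence with the following standard fact on random partitions \cite{Bartal,CKR}. For every $N$-point metric space and every $D>0$, there is a random partition into cells of diameter at most $D$ such that each ball of radius $T$ is cut with probability at most $C_0T\ln(2N)/D$. Here $C_0$ is an absolute constant.

\begin{lemma}\label{lem:graph}
Let agent $i$ hold independent standard Gaussian matrices $G_1^i\in\R^{n\times1}$, $G_2^i,\dots,G_{m-1}^i\in\R^{n\times n}$ and $G_m^i\in\R^{1\times n}$, independent across agents. Put $H_j=\sum_iG_j^i$. Let $g\in[-1,1]$ be determined by the broadcast bits and shared randomness of a $(T,q)$-algorithm with $q\ge4$. Then
\[
\big(\E[g\,H_m\cdots H_1]\big)^2\lesssim n^{m-1}\Sp(R,q)^m,\qquad R=2mC_0T\ln(2N),
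\]
where $\tau_i$ and $\Sp$ are computed with $n$ in place of $d$.
\end{lemma}

\begin{proof}
Fix the shared randomness. By induction on the fast rounds, a bit broadcast by agent $j$ is a function of the earlier bits and the inputs in $B(j,T)$. Put
\[
M_j=\sum_iN_i^{j-1},\qquad\tilde M_j=\sum_i\tau_iN_i^{j-1},\qquad\text{so that}\qquad \Sp^m=M_m+N\tilde M_{m-1}+N\tilde M_1^{m-1}.
\]

\emph{Step 1: agents with $\tau_i=1$.} Call these agents public, and the others private. There are at most $\tilde M_1$ public agents. Split each $H_j$ into its public and private sums, and expand $H_m\cdots H_1$ into $2^m$ terms. The term with only public factors has second moment at most $n^{m-1}\tilde M_1^m\le n^{m-1}\Sp^m$.

Consider a term with $r\ge1$ private factors, and condition on the public inputs. Merge each run of consecutive public factors into an adjacent private factor, and divide by the operator norms of the public factors. These norms are independent, and each has mean at most $2(n\tilde M_1)^{1/2}$. After renumbering, the term becomes
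\[
Z=\sum_{i_1,\dots,i_r\text{ private}}\Gamma_r^{i_r}\cdots\Gamma_1^{i_1}.
\]
Here the $\Gamma_j^i$ are independent centered Gaussian matrices with covariance at most $I$ and at most $n$ rows and columns. The first factor is a column and the last is a row. We bound $(\E[gZ])^2$ uniformly in the public inputs, and then multiply by $(4n\tilde M_1)^{m-r}$.

\emph{Step 2: independent parties.} Partition each component of $\GW$ at random into cells of diameter at most $R$, as above. For $T=0$ use singletons. Call $i$ \emph{interior} if $B(i,T)$ lies in its cell. The probability $p(i_1,\dots,i_r)$ that $i_1,\dots,i_r$ are all interior is at least $1/2$. Moreover, $Z$ is the mean over partitions of
\[
Z'=\sum_{i_1,\dots,i_r\text{ private and interior}}\frac{\Gamma_r^{i_r}\cdots\Gamma_1^{i_1}}{p(i_1,\dots,i_r)} .
\]
Fix a partition, and condition on all inputs except those of the private interior agents. The input of such an agent reaches only its own cell over $\GW$. The cells thus run a broadcast protocol on independent inputs, with budgets $q_U=q|U|$. The bits of a cell with no remaining input are determined by earlier bits, so we discard such cells. If $U$ contains a private agent $i$, then
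\begin{equation}\label{eq:cell}
|U|\le N_i,\qquad q_U\le n\tau_i\le n .
\end{equation}

\emph{Step 3: applying Lemma \ref{lem:protocol}.} Split $Z'$ according to the partition $I_1,\dots,I_\ell$ of $\{1,\dots,r\}$ that records which of the $i_j$ share a cell. The number of such partitions depends only on $r$. Fix one, and call its contribution $Z''$. A label of slot $a$ is a tuple $(i_j)_{j\in I_a}$ of private interior agents in one cell, which is its owner. Its array $\tilde X_{\iota_a}$ is the product of the $\Gamma_j^{i_j}$, $j\in I_a$, summed over the matrix indices shared by two of these factors. Then $\Gamma_r^{i_r}\cdots\Gamma_1^{i_1}=\tilde X_{\iota_1}\circ\dots\circ\tilde X_{\iota_\ell}$. We claim that for $1\le p\le n$,
\begin{equation}\label{eq:chaos}
\Big\|\sum_{o(\iota_a)=U}\langle\tilde X_{\iota_a},\theta_{\iota_a}\rangle\Big\|_{2p}^2\lesssim p\,n^{|I_a|-1}|\theta|^2 .
\end{equation}
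To see this, start from the array $\theta$ and multiply in the factors $j\in I_a$ in increasing order. Step $j$ sums over $i_j$ and the column index of $\Gamma_j^{i_j}$. It also sums over the row index if $j+1\notin I_a$, and otherwise leaves that index free. Given the current array $\theta'$, the step is a linear map $\mathcal L$ of the Gaussian family $(\Gamma_j^i)_i$, with $\|\mathcal L\|\le|\theta'|$. Its Frobenius norm $|\mathcal L|$ is at most $|\theta'|$ in the first case and $\sqrt n|\theta'|$ in the second. By Gaussian concentration, the norm of the new array has conditional $L^{2p}$ norm at most $|\mathcal L|+C\sqrt p\|\mathcal L\|$. Every step thus costs a factor $O(\sqrt n)$, and the last costs only $O(\sqrt p)$. This proves \eqref{eq:chaos}.

Use \eqref{eq:chaos} with $p=q_U$ and with $p=1$. For large $C$, the arrays $X_{\iota_a}=\tilde X_{\iota_a}/(Cq_Un^{|I_a|-1})^{1/2}$ satisfy \eqref{eq:moments}. Lemma \ref{lem:protocol} gives
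\[
(\E[gZ''])^2\lesssim n^{r-1}\sum_{a=1}^\ell\sum_\iota\prod_{a'\ne a}\frac{q_{o(\iota_{a'})}}n
\le n^{r-1}\sum_{a=1}^\ell M_{|I_a|}\prod_{a'\ne a}\tilde M_{|I_{a'}|}.
\]
For the last inequality, choose the first agent of each label and apply \eqref{eq:cell}.

\emph{Step 4: comparing the terms.} After the public factors are restored, every resulting bound has the form $n^{m-1}M_{j_0}\tilde M_{j_1}\cdots\tilde M_{j_t}$, with positive integers $j_0+\dots+j_t=m$. For $t=0$ this is $n^{m-1}M_m$. Suppose that $t\ge1$. Since $\tau_i$ is a nondecreasing function of $N_i$, Chebyshev's sum inequality gives
\[
M_j\tilde M_{j'}\le N\tilde M_{j+j'-1},\qquad \tilde M_j\tilde M_{j'}\le\tilde M_1\tilde M_{j+j'-1}.
\]
Hence $M_{j_0}\tilde M_{j_1}\cdots\tilde M_{j_t}\le N\tilde M_1^{t-1}\tilde M_{m-t}$. The right side is log-convex in $t\in[1,m-1]$. It is therefore at most $\max\{N\tilde M_{m-1},N\tilde M_1^{m-1}\}\le\Sp^m$.
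\end{proof}

The next lemma encodes a matrix product in the fast equation. This is a nonsymmetric version of the clock construction used for matrix functions in \cite{MS}.

\begin{lemma}\label{lem:derivative}
Let $d\ge4m$, and suppose that a $(T,q)$-algorithm attains accuracy $\eps<\eps_m$ with $k$ samples per agent. Then, for some $n=\Theta(d)$, there is a $(T,q+1)$-algorithm in the setting of Lemma \ref{lem:graph} with
\[
k^{m/2}\,\E[g\,H_m\cdots H_1]\ge c\,n^{m-1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the systems.} Let $K$ be the lower bidiagonal matrix of order $m-1$ defined as follows. Its first and last diagonal entries are $\rho$, and the other diagonal entries are zero. Its subdiagonal entries are $K_{j,j-1}=\kappa_{j-1}\kappa_j$, where $\kappa_1=\kappa_{m-1}=\sqrt{1-\rho^2}$ and the other $\kappa_j$ are $1$. Then $\|K\|\le1$. Indeed, $K=(\rho)$ for $m=2$, and its singular values are $1$ and $\rho^2$ for $m=3$. For $m\ge4$,
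\[
|Kx|^2=\sum_{j\le m-3}x_j^2+\big(\sqrt{1-\rho^2}\,x_{m-2}+\rho x_{m-1}\big)^2\le|x|^2 .
\]
Forward substitution shows that the $(m-1,1)$ entry of $(I-\rho K)^{-1}$ is $\eps_m$.

Put $d_0=\lfloor d/(m-1)\rfloor\ge4$. Let $z=(z_1,\dots,z_m)$ consist of a unit column $z_1\in\R^{d_0}$, orthogonal matrices $z_2,\dots,z_{m-1}$, and a unit row $z_m$. Write $h(z)=z_m\cdots z_1\in[-1,1]$. Divide the fast coordinates into $m-1$ blocks of size $d_0$ and a remainder. Let $I-\A_{11}$ have diagonal blocks $\rho K_{jj}I$, subdiagonal blocks $\rho K_{j,j-1}z_j$, and zeros elsewhere. Apart from the zero remainder, it is orthogonally similar to $\rho K\otimes I$. Let $b_1$ be $z_1$ in the first block and $\A_{21}$ be $-z_m$ in block $m-1$, with zeros elsewhere. Set $\A_{12}=0$, $\A_{22}=1$ and $b_2=0$. Assumptions \ref{as:stable} and \ref{as:bounded} hold, and
\[
y^*=\eps_m\,h(z).
\]
Since $y^*$ takes both values $\pm\eps_m$, we must have $k\ge1$.

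Suppose that agent $i$ is given $z+k^{-1/2}\Xi^i$, where $\Xi^i=(\Xi_1^i,\dots,\Xi_m^i)$ is standard Gaussian. Each $z_j$ occurs once in $(\A,b)$, with a coefficient of modulus at most $1$. By scaling and adding noise, the agent can generate the mean of its $k$ observations. It can then generate the observations themselves, whose residuals are independent of the mean and have a known law. So we may run the algorithm on these inputs.

\emph{Step 2: symmetrization.} Clip $\hat y$ to $[-L,L]$, and let agent $1$ broadcast a sign $g$ with conditional mean $\hat y/L$. Then $|L\,\E_zg-\eps_mh(z)|\le\eps$. Before running the algorithm, let the agents draw shared independent Haar orthogonal matrices $O_1,\dots,O_{m-1}$, and set $O_0=O_m=1$. Each agent multiplies the $j$th part of its input by $O_j$ on the left and by $O_{j-1}^T$ on the right. This preserves $h(z)$ and the law of the noise. Such rotations take any $z$ with $h(z)=h$ to
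\[
z^h=\big(e_1,\,I,\dots,I,\,he_1^T+\sqrt{1-h^2}\,e_2^T\big).
\]
The modified algorithm therefore has $\E_zg=\varphi(h(z))$ for some function $\varphi$. As $\E_zg$ is a Gaussian convolution of a bounded function, $\varphi$ is continuous on $[-1,1]$ and smooth on $(-1,1)$. Also $\varphi(1)-\varphi(-1)\ge2(\eps_m-\eps)/L$. Fix $h\in(-1,1)$ with $\varphi'(h)\ge(\eps_m-\eps)/L$.

\emph{Step 3: a mixed derivative.} Let $n=\lfloor(d_0-2)/2\rfloor$. Let $E_1,\dots,E_{m-1}$ alternate between two disjoint $n$-element subsets of $\{3,\dots,d_0\}$. For $a_j\in E_j$, define curves through $z^h$ by
\[
z_1(t_1)=e_1\cos t_1+e_{a_1}\sin t_1,\qquad z_j(t_j)=e^{t_j\Omega_j},\qquad z_m(t_m)=z_m^h\cos t_m+e_{a_{m-1}}^T\sin t_m ,
\]
where $\Omega_j=(e_{a_j}e_{a_{j-1}}^T-e_{a_{j-1}}e_{a_j}^T)/\sqrt2$ for $1<j<m$. Along them,
\[
h(z(t))=h\cos t_1\cos t_m+\sin t_1\sin t_m\;e_{a_{m-1}}^Te^{t_{m-1}\Omega_{m-1}}\cdots e^{t_2\Omega_2}e_{a_1}.
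\]
Differentiate $\varphi(h(z(t)))$ once in each $t_j$ at $t=0$, starting with $t_1$ and $t_m$. The first derivatives of $h(z(t))$ in $t_1$ and $t_m$ vanish when $t_1=t_m=0$, so the result is $2^{-(m-2)/2}\varphi'(h)$. We can also compute this derivative from the Gaussian density of the inputs, which factors over $j$. This gives
\[
2^{-(m-2)/2}\varphi'(h)=k^{m/2}\,\E_{z^h}\Big[g\prod_{j=1}^m\sum_{i=1}^N\langle\Xi_j^i,z_j'(0)\rangle\Big].
\]
For each $j$, the distinct directions $z_j'(0)$ are orthonormal. The variables $\langle\Xi_j^i,z_j'(0)\rangle$ are thus the entries of standard Gaussian matrices $G_j^i$ with the shapes in Lemma \ref{lem:graph}. The remaining components of the noise are independent of these, and we count them as shared randomness. Summing over the $n^{m-1}$ choices of $(a_1,\dots,a_{m-1})$ proves the lemma.
\end{proof}

We turn to the algorithms. The reduced slow equation is
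\[
F(y):=\A_{21}\A_{11}^{-1}(b_1-\A_{12}y)+\A_{22}y-b_2=\Delta(y-y^*)=0 .
\]
For fixed $|y|\le L$, start from $x_0=0$ and run $m-1$ fast steps with unit step size:
\begin{equation}\label{eq:alg}
x_{t+1}=x_t-(\hat\A_{11}x_t+\hat\A_{12}y-\hat b_1),\qquad\bar x=x_{m-2}+\frac{x_{m-1}-x_{m-2}}{1-\rho^2}.
\end{equation}

\begin{lemma}\label{lem:fast}
Suppose that each coordinate in each step of \eqref{eq:alg} is averaged over a predetermined set of at least $\nu$ fresh observations. Then
\begin{equation}\label{eq:cov}
\Cov(\bar x)\preceq C\Big(\frac1\nu+\frac{d^{m-2}}{\nu^{m-1}}\Big)I .
\end{equation}
Let $x$ have mean $\E\bar x$ and covariance at most $\sigma^2I$. Let $\hat F(y)=\hat\A_{21}x+\hat\A_{22}y-\hat b_2$ be averaged over $\nu'$ fresh observations. Then
\begin{equation}\label{eq:var}
|\E\hat F(y)-F(y)|\le\eps_{m+1},\qquad\Var\hat F(y)\lesssim\sigma^2+\frac{1+d\sigma^2}{\nu'} .
\end{equation}
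\end{lemma}

\begin{proof}
Put $P=I-\A_{11}$ and $v=b_1-\A_{12}y$. Then $x_{t+1}=Px_t+v+\xi_t$, where $\xi_t$ is conditionally centered with covariance at most $(|x_t|^2+L^2+1)I/\nu$. Induction gives $\E|x_t|^2\lesssim(1+d/\nu)^t$ for $t\le m-1$. The terms of $x_t-\E x_t=\sum_{j<t}P^{t-1-j}\xi_j$ are uncorrelated, and \eqref{eq:cov} follows.

Next, $\E\bar x=p(P)v$ with $p(\zeta)=\sum_{j<m-2}\zeta^j+\zeta^{m-2}/(1-\rho^2)$. This classical approximation satisfies
\[
\frac1{1-\zeta}-p(\zeta)=\frac{\zeta^{m-2}(\zeta-\rho^2)}{(1-\rho^2)(1-\zeta)} .
\]
On $|\zeta|=\rho$ we have $|\zeta-\rho^2|=\rho|1-\zeta|$, so the right side has modulus $\eps_{m+1}$. Von Neumann's inequality \cite{vN} states that $\|f(P)\|\le\max_{|\zeta|=\rho}|f(\zeta)|$ when $\|P\|\le\rho$ and $f$ is analytic near the disc $|\zeta|\le\rho$. This proves the bound on the bias. The variance bound follows by conditioning on $x$, since $\E|x|^2\lesssim1+d\sigma^2$.
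\end{proof}

\begin{lemma}\label{lem:clusters}
For every nondecreasing $f\ge0$ there are disjoint sets $U$ of agents, called clusters, of diameter at most $4R$ in the metric of $\GW$, such that $\sum_U|U|f(|U|)\ge\frac12\sum_if(N_i)$.
\end{lemma}

\begin{proof}
Go through the balls $B(i,R)$ in order of decreasing size, and select each ball that misses all those selected before. Assign every agent $i$ to a selected ball $B$ that meets $B(i,R)$ and has $|B|\ge N_i$. Let $U_B$ be the set of agents assigned to $B$. It lies within distance $2R$ of the center of $B$. Moreover,
\[
\sum_if(N_i)\le\sum_B|U_B|f(|B|)\le\sum_B|B|f(|B|)+\sum_B|U_B|f(|U_B|).
\]
One of the two disjoint families $\{B\}$ and $\{U_B\}$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For part (a), combine Lemmas \ref{lem:graph} and \ref{lem:derivative}. Replacing $q$ by $4q$ and $d$ by $n=\Theta(d)$ changes $\Sp$ by at most a constant factor. We obtain $n^{2m-2}\lesssim k^mn^{m-1}\Sp^m$, which is the claim.

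For part (b), write $\Sp=\Sp(R,q)$. Give each agent $2m$ batches of
\[
k_0=\big\lceil\lambda(1+d^{1-1/m}/\Sp)\big\rceil
\]
observations, where $\lambda\ge1$ is a constant chosen below. The agents estimate $F(L)$ and $F(-L)$ in parallel, and $\hat F$ denotes the affine interpolation of the two estimates. Set $\hat y=-L$ if $\hat F(-L)\ge0$. Otherwise set $\hat y=L$ if $\hat F(L)\le0$, and let $\hat y$ be the zero of $\hat F$ if neither holds. In all cases $\hat F(\hat y)(\hat y-y^*)\le0$. Since $\Delta\ge1$,
\begin{equation}\label{eq:root}
|\hat y-y^*|\le\max_{y=\pm L}|\hat F(y)-F(y)| .
\end{equation}
We construct estimates with bias at most $\eps_{m+1}$ and variance $O(1/\lambda)$, at first allowing real numbers to be broadcast. Averaging within clusters takes $4R$ fast rounds and is done at most $m$ times. If a cluster below has $k_0|U|>d$, then that cluster alone achieves variance $O(1/k_0)$ by Lemma \ref{lem:fast}. We therefore assume that $k_0|U|\le d$ for all clusters. Put $s_U=\min\{d,q|U|\}$. One of the three terms in \eqref{eq:S} is at least $\Sp^m/3$, and we treat them in turn.

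\emph{First term.} Use Lemma \ref{lem:clusters} with $f(t)=t^{m-1}$. Each cluster runs \eqref{eq:alg} and evaluates the slow equation by itself. Lemma \ref{lem:fast}, with $\nu=\nu'=k_0|U|$, gives variance $O(d^{m-1}/(k_0|U|)^m)$. Average these independent estimates with weights proportional to $|U|^m$. The variance is then
\[
O\Big(\frac{d^{m-1}}{k_0^m\sum_U|U|^m}\Big)=O(\lambda^{-m}).
\]
The slow network only computes two weighted sums, which it can do along a spanning tree of any connected $\GV$. By \eqref{eq:small}, this case covers $Nq\le d$. In the other two cases we may thus assume that $\Sp\ge Nd^{-1/m}$.

\emph{Second term.} Use $f(t)=\min\{1,qt/d\}t^{m-2}$. The clusters satisfy
\begin{equation}\label{eq:second}
\frac1d\sum_Us_U|U|^{m-1}\gtrsim\frac{\Sp^m}N .
\end{equation}
Each cluster runs \eqref{eq:alg} to obtain $\bar x_U$. Its members broadcast the coordinates of $\Theta_U\bar x_U$, at most $q$ each. Here the $\Theta_U\in\R^{s_U\times d}$ are shared matrices with independent $\mathcal N(0,1/s_U)$ entries. Given $\bar x_U$, the vector $\Theta_U^T\Theta_U\bar x_U$ has mean $\bar x_U$ and covariance at most $2|\bar x_U|^2I/s_U$. By \eqref{eq:cov}, its total covariance is at most $Cs_U^{-1}(d/(k_0|U|))^{m-1}I$. Average these vectors with weights proportional to $s_U|U|^{m-1}$. All agents then know a vector $x$ with mean $\E\bar x$ and covariance at most $\sigma^2I$, where
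\begin{equation}\label{eq:sigma}
\sigma^2\lesssim\frac{Nd^{m-2}}{k_0^{m-1}\Sp^m}.
\end{equation}
Every agent evaluates the slow equation at $x$ and broadcasts the result. By \eqref{eq:var} with $\nu'=Nk_0$, the average has variance at most a constant times
\[
\frac{Nd^{m-2}}{k_0^{m-1}\Sp^m}+\frac1{k_0}+\frac{d^{m-1}}{k_0^m\Sp^m}\le\frac{Nd^{-1/m}}{\lambda^{m-1}\Sp}+\frac1\lambda+\frac1{\lambda^m}\le\frac3\lambda .
\]

\emph{Third term.} Use $f(t)=\min\{1,qt/d\}$. Then $\mu=\frac1d\sum_Us_U|U|$ satisfies $\mu^{m-1}\gtrsim\Sp^m/N$. List the clusters by decreasing size, with $U$ repeated $s_U$ times consecutively. Let $u_1\ge u_2\ge\cdots$ be the sizes in this list, padded with zeros. If $\frac1d\sum_{j\le d}u_j\ge\mu/2$, then Jensen's inequality gives \eqref{eq:second}, and we use the previous algorithm.

Otherwise, assign the entries of the list cyclically to the $d$ coordinates. No cluster receives a coordinate twice. By monotonicity, the clusters assigned to any coordinate contain at least $\frac1d\sum_{j>d}u_j\ge\mu/2$ agents. All agents run one common copy of \eqref{eq:alg}. In each step, each cluster averages its members' updates and broadcasts its assigned coordinates. These are combined with weights proportional to the cluster sizes. Lemma \ref{lem:fast} applies with $\nu=k_0\lceil\mu/2\rceil$, and all agents evaluate the slow equation as before. If $\nu\le d$, then \eqref{eq:cov} gives \eqref{eq:sigma}, and the previous calculation applies. If $\nu>d$, then \eqref{eq:var} gives variance $O(1/k_0)$ directly.

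\emph{Finite precision.} In every case each agent sends $O(q)$ real numbers on the slow network. Fix $\delta\in(0,1)$. With probability at least $1-\delta$, all entries of the batch averages and of the $\Theta_U$ are at most $(Nd/\delta)^C$ in modulus. The computation consists of $O(m)$ affine stages. On this event, the transmitted numbers and the amplification of rounding errors are therefore bounded by a fixed power of $Nd/\delta$. Thus $O(\ln(Nd/\delta))$ bits per number change $\hat F(\pm L)$ by at most $\delta$. Off this event, numbers are clipped and $|\hat y-y^*|\le2L$. By \eqref{eq:root},
\[
\|\hat y-y^*\|_2\le\eps_{m+1}+C\lambda^{-1/2}+\delta+2L\sqrt\delta .
\]
Since $\eps>\eps_{m+1}$, a large constant $\lambda$ and a small constant $\delta$ complete the proof.
\end{proof}

\begin{remark}
The lower bound uses identical agents, so it also applies to models that permit different $(\A^i,b^i)$ under the same noise. It holds for all $T$ and $q$. We do not claim that it is tight when both $Nq>d$ and $\Sp<Nd^{-1/m}$, because the term $\sigma^2$ in \eqref{eq:var} can then dominate the variance of our algorithms.
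\end{remark}

\section{Concluding Remarks}
In the Gaussian model and at a fixed accuracy, identical agents need to communicate on the scale of the fast variable to obtain a linear speedup, even though they want a single number. Formula \eqref{eq:S} bounds the speedup on every fast graph, and is attained, up to logarithms in the budgets, in the two regimes of Theorem \ref{thm:main}(b). The remaining regime is open. So are the removal of the logarithms, the case in which $\eps$ decreases with $d$, and the extension to the rank-one Markovian samples of reinforcement learning.

\end{document}
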